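# Spatial dependence never increases the minimax bias of robust covariance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local outlier detection needs a robust covariance estimate computed from spatially correlated observations, but the bias theory of such estimates assumes independence. This paper considers one realization of a separable multivariate Gaussian field in which a fraction $\varepsilon<1/2$ of the observations is replaced arbitrarily. Independence is shown to be exactly the least favourable case. For every nonsingular spatial correlation, the asymptotic minimax bias of every continuous function of the covariance matrix is at most its value for independent data. For scale-free functions this remains true when the correlation and the mean are unknown, within any model of subexponential size. For dense sampling of a bounded region, the minimax bias is determined exactly for every continuous, strictly positive definite kernel. It depends on the spatial structure only through the proportion of sites with measurement error. Without measurement error it is zero, so consistent estimation is possible even if almost half of the data are adversarial.

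**Keywords:** Local outliers · Minimax bias · Gaussian random fields · Kriging

## 1 Introduction

A local outlier is an observation that is unusual relative to its spatial neighbors. It is commonly identified through the pairwise Mahalanobis distances
$$\mathrm{MD}_\Sigma(x_i,x_j)=\big[(x_i-x_j)'\Sigma^{-1}(x_i-x_j)\big]^{1/2},$$
where $\Sigma$ must be estimated from the contaminated data. Filzmoser et al. (2014) use one global minimum covariance determinant (MCD) estimate, and Ernst and Haesbroeck (2017) use regularized local estimates. Puchhammer and Filzmoser (2023) connect the two by spatial smoothing, and study the equivariance and breakdown point of the resulting estimator.

A breakdown point tells us when an estimate stays bounded. It does not tell us how far outliers can move it. For independent data, this is answered by the theory of maximum bias (Huber, 1964; Donoho and Liu, 1988; He and Simpson, 1993). If a fraction $\varepsilon$ of a large sample can be replaced, two distributions at total variation distance below $2\varepsilon$ cannot be told apart. Every estimator therefore has a bias of order at least $\varepsilon$. For covariance matrices this order is attained by Chen et al. (2018) and Minasyan and Zhivotovskiy (2023), and Adrover and Ruiz (2025) derive the maximum bias of the deepest scatter matrix.

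Local outlier detection, however, is of interest because neighboring observations are dependent. Dependence creates two difficulties. If it is ignored, averages over sites need not obey a law of large numbers. If it is removed by differencing or whitening, each outlier spreads to several transformed observations, possibly to all of them. The second effect lowers the breakdown point of robust variogram estimators (Genton, 1998; Gierse and Fried, 2024).

Qualitative robustness for dependent data was studied by Papantoni-Kazakos and Gray (1979) and Boente et al. (1987). Wiens (2024) shows that independence is least favourable for variance-type losses over error covariances of bounded norm. These results do not determine the bias that outliers force under spatial dependence.

We show that neither difficulty limits what can be achieved. The minimax bias never exceeds its value under independence, with the same constant and for every $\varepsilon<1/2$. No stationarity, mixing or bound on the condition number of the spatial correlation is needed. For dense sampling of a bounded region we find the minimax bias exactly, and it can be zero.

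The proof splits the sites of an arbitrary Gaussian field into two kinds. Some form blocks that are almost white noise after a low-dimensional regression. On the others, kriging keeps improving as more sites are revealed, and there no selection of sites can misrepresent the covariance. Three known devices are used: conditioning on a small random subset of variables (Montanari, 2008; Raghavendra and Tan, 2012), Lindeberg's replacement method, and the construction of estimators from pairwise tests (Le Cam, 1973; Birgé, 1983).

Section 2 states the results and Section 3 describes the decomposition. Section 4 treats the Matérn model, and Section 5 discusses limitations. All proofs are collected in the appendix.

## 2 Methodology

### 2.1 Model and minimax bias

Consider one neighborhood with $n$ sites, whose observations $x_1,\dots,x_n\in\mathbb R^p$ form the rows of $X$. We write $X\sim N(\mu,C,\Sigma)$ if $X$ is Gaussian with
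$$\mathbb EX=\mu\in\mathbb R^{n\times p},\qquad \operatorname{Cov}(x_i,x_j)=C_{ij}\Sigma .$$
Here $C$ is any positive definite $n\times n$ matrix. The dimension $p$ is fixed, and $\Sigma$ belongs to
$$\mathcal K=\{\Sigma:\Lambda^{-1}I\preceq\Sigma\preceq I\}$$
for an arbitrary fixed $\Lambda>1$. A *model* is a sequence $\mathcal P_n$ of sets of such triples $(\mu,C,\Sigma)$. We use the same symbol $P$ for a triple and its law.

Let $\mathrm{TV}(\Sigma,\tilde\Sigma)\in[0,1]$ be the total variation distance between the centered $p$-variate normal distributions with these covariances. We estimate $\psi(\Sigma)$ for a continuous $\psi:\mathcal K\to\mathbb R$, in one of two situations.

* **Known correlation.** All laws share the same $C$, and $d(\Sigma,\tilde\Sigma)=\mathrm{TV}(\Sigma,\tilde\Sigma)$.
* **Unknown correlation.** The matrix $C$ varies, so a scalar factor can move between $C$ and $\Sigma$. We put $d(\Sigma,\tilde\Sigma)=\inf_{t>0}\mathrm{TV}(\Sigma,t\tilde\Sigma)$ and require $\psi$ to take equal values at proportional matrices. Correlations and ratios of Mahalanobis distances are examples.

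In both cases let
$$\omega(r)=\max\{|\psi(\Sigma)-\psi(\tilde\Sigma)|:\ \Sigma,\tilde\Sigma\in\mathcal K,\ d(\Sigma,\tilde\Sigma)\le r\}.$$

Let $X^\varepsilon$ denote any matrix that differs from $X$ in at most $\varepsilon n$ rows. The positions and values of the outliers may depend on all of $X$. The *maximum bias* of a sequence of estimators $\hat\psi_n$ is the infimum of all $b$ such that
$$\sup_{P\in\mathcal P_n}P\Big(\sup_{X^\varepsilon}|\hat\psi_n(X^\varepsilon)-\psi(\Sigma)|>b\Big)\longrightarrow0 .$$
Its infimum over all estimators is the *minimax bias* $b^*(\varepsilon)$.

Some restriction on the model is necessary, since an unrestricted mean can imitate additional noise. We call a model *subexponential* if there are nets $\mathcal N_n\subset\mathcal P_n$ with $\log|\mathcal N_n|=o(n)$ such that every $P\in\mathcal P_n$ has a $P_0\in\mathcal N_n$ with
$$\mathrm{KL}(P\,\|\,P_0)=o(n),\qquad\|\Sigma-\Sigma_0\|=o(1),$$
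uniformly in $P$. Known $\mu$ and $C$ always give a subexponential model. So does a family whose entries are uniformly Lipschitz in a bounded finite-dimensional parameter, if the smallest eigenvalue of $C$ is at least $e^{-o(n)}$. In both cases a grid of parameter values serves as the net.

Finally, we need a notion of kriging that keeps improving. Give the sites independent uniform labels $U_j\in[0,1]$, and let $F_t=\{j:U_j\le t\}$. For $Y\sim N(0,C)$ put
$$v_t(j)=\operatorname{Var}(Y_j\mid Y_i,\ i\in F_t\setminus\{j\}).$$
This is a function of the labels other than $U_j$. For $0<\delta\le1/4$ and $L=\lceil1/\delta\rceil$, we call $C$ *$\delta$-predictable at the rates* $0<t_0<\dots<t_{2L}\le1/2$ if
$$t_{i-1}\le\delta t_i,\qquad \frac1n\sum_{j=1}^n\mathbb E\,\frac{v_{t_i}(j)}{v_{t_{i-1}}(j)}\le\delta,\qquad i=1,\dots,2L. \tag{1}$$
A model is *predictable* if for every $\delta$ there are rates, independent of $n$, at which all its matrices $C$ are $\delta$-predictable for large $n$.

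### 2.2 Theoretical properties

The first theorem bounds the number of rows that must be changed to turn a typical realization of one field into a typical realization of another.

**Theorem 1 (Separation).** *For every $\eta\in(0,1)$ there are $c,\delta>0$ and $n_0$, depending only on $p,\Lambda,\eta$, with the following property. Let $P=N(\mu,C,\Sigma)$ and $\tilde P=N(\tilde\mu,\tilde C,\tilde\Sigma)$, with $n\ge n_0$ and $d=d(\Sigma,\tilde\Sigma)$.*

*a. There are closed sets $\mathcal T,\tilde{\mathcal T}$ with $P(\mathcal T),\tilde P(\tilde{\mathcal T})\ge1-e^{-cn}$ such that any $x\in\mathcal T$ and $\tilde x\in\tilde{\mathcal T}$ differ in at least $(d-\eta)n$ rows.*

*b. If $d>\eta$ and $C,\tilde C$ are $\delta$-predictable at the same rates, there are closed sets of probability at least $1-2\cdot9^pe^{-t_0n}$ whose elements differ in at least $(1-\eta)n$ rows.*

By comparing marginals, any coupling of the two fields differs in at least $dn$ rows *in expectation*. This is of no use for inference from one realization. Part a gives the same bound with overwhelming probability, uniformly over all nonsingular correlations.

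**Theorem 2 (Independence is least favourable).** *Consider any subexponential model.*

*a. There are an estimator $\hat\Sigma_n$ and numbers $\eta_n\to0$ such that, with probability tending to one uniformly over the model,*
$$d\big(\hat\Sigma_n(X^\varepsilon),\Sigma\big)\le2\varepsilon+\eta_n\qquad\text{for all }\varepsilon\text{ and all }X^\varepsilon .$$

*b. For every $\psi$ and every $0<\varepsilon<1/2$,*
$$b^*(\varepsilon)\le\tfrac12\,\omega(2\varepsilon).$$
*Equality holds if the model contains the independent laws $N(0,tI,\Sigma)$ for all $\Sigma\in\mathcal K$, with $t=1$ for known correlation and all $t\in[1,\Lambda]$ for unknown correlation.*

*c. If the model is predictable, there is an estimator with $\sup_{X^\varepsilon}d(\hat\Sigma_n(X^\varepsilon),\Sigma)\to0$ in probability, uniformly over the model, for every $\varepsilon<1/2$. In particular, $b^*(\varepsilon)=0$.*

For example, if $p=1$, $C$ is known and $\psi$ is the logarithm of the standard deviation, the bound in part b is $\sqrt{\pi e/2}\,\varepsilon+o(\varepsilon)$, whatever $C$ is.

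Now let the sites $s_1,\dots,s_n$ be distinct points of a fixed compact metric space. They may change with $n$. We assume only that they do not pile up at a point:
$$\lim_{r\to0}\ \limsup_{n\to\infty}\ \max_s\frac1n\#\{i:\operatorname{dist}(s_i,s)\le r\}=0. \tag{2}$$
Let $C_0$ be any continuous, strictly positive definite kernel. A known set $J$ of sites carries independent measurement error (a nugget effect), so that
$$C_{ij}=C_0(s_i,s_j)+\tau^2\,1\{i=j\in J\},\qquad\tau>0,\qquad|J|/n\to\beta . \tag{3}$$

**Theorem 3 (Exact minimax bias on a bounded region).** *Assume (2) and (3), with $C$ known. Let $\Sigma\in\mathcal K$ be unknown, and let all rows of $\mu$ equal an unknown vector in a fixed ball around zero. Then, for every $\psi$ and every $0<\varepsilon<1/2$,*
$$b^*(\varepsilon)=\begin{cases}0,&2\varepsilon\le1-\beta,\\[1mm] \dfrac12\,\omega\Big(\dfrac{2\varepsilon-1+\beta}{\beta}\Big),&2\varepsilon>1-\beta .\end{cases}$$

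The answer depends neither on $C_0$ nor on $\tau$. For $\beta=1$ it is the value for independent data. For $\beta=0$ it vanishes for all $\varepsilon<1/2$.

### 2.3 Local outlier detection

If neighborhoods $a_1,\dots,a_N$ have their own matrices $\Sigma_1,\dots,\Sigma_N$, the theorems apply to each of them as its size grows. The dependence between neighborhoods may be arbitrary. The estimator of Theorem 2a has error at most $2\varepsilon_i+o(1)$ in $a_i$, without knowing the local fraction $\varepsilon_i$ of outliers. Outliers created by swapping observations between sites are a special case of $X^\varepsilon$.

Under Theorem 2c, all estimated pairwise Mahalanobis distances in a neighborhood equal the true ones, up to one common factor and a uniform relative error $o_P(1)$. The same holds for their minima over spatial neighbors, which are the next distances of Ernst and Haesbroeck (2017). For independent data with $p\ge2$, no estimator recovers the Mahalanobis metric in this sense at any $\varepsilon>0$.

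## 3 White blocks and trimmed kriging sums

Let $Y\sim N(0,M)$ with $M$ positive definite. A set $B$ of sites is *$\gamma$-white for $M$* if there is a set $F$, disjoint from $B$, with
$$|F|\le\gamma|B|,\qquad\det\operatorname{Corr}(Y_B\mid Y_F)\ge(1-\gamma)^{|B|}.$$
Every field that is not predictable contains a large white block.

**Lemma 1 (Dichotomy).** *For $\gamma,\delta\in(0,1/4]$ there are rates $t_0<\dots<t_{2L}$, depending only on $\gamma$ and $\delta$, such that every positive definite $n\times n$ matrix is $\delta$-predictable at these rates or has a $\gamma$-white set of size at least $t_0n$.*

On a white block, the bound for independent data survives.

**Lemma 2 (White blocks).** *For $\eta>0$ there are $\gamma,c_1>0$, depending only on $p,\Lambda,\eta$, with the following property. Let $P,\tilde P,d$ be as in Theorem 1, and let $B$ be $\gamma$-white for $C+\tilde C$. Then there are two closed sets, of probability at least $1-2e^{-c_1|B|}$ under $P$ and $\tilde P$ respectively, whose elements agree in at most $(1-d+\eta)|B|$ rows of $B$.*

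For predictable fields we use a trimmed sum of squared kriging residuals. For a set $H$ of sites, a vector $y\in\mathbb R^n$ and a penalty $T\ge1$, put
$$Q_H(y)=y_H'M_H^{-1}y_H,\qquad f_H(y)=\min_{H'\subset H}\big\{Q_{H'}(y)+T|H\setminus H'|\big\},$$
where $M_H$ is the principal submatrix and $Q_\emptyset=0$. For $M=I$ this is $\sum_{j\in H}\min(y_j^2,T)$.

Given rates as in (1), let $B_l=F_{t_{2l-1}}\setminus F_{2t_{2l-2}}$. For a set $G$ of sites and a covariance matrix $K$ define
$$\Phi_G(y)=\frac1L\sum_{l=1}^L\frac{\mathbb E_U\,f_{G\cap B_l}(y)}{\mathbb E|B_l|},\qquad
\alpha_K(G)=\frac1L\sum_{l=1}^L\frac{\mathbb E_U\operatorname{tr}\big(M_{G\cap B_l}^{-1}K_{G\cap B_l}\big)}{\mathbb E|B_l|},$$
where $\mathbb E_U$ averages over the labels. The statistic $\Phi_G(y)$ uses only the values of $y$ on $G$. The quantity $\alpha_K(G)$ is linear in $K$, and $\alpha_M(G)=|G|/n$.

**Lemma 3 (No selection bias).** *For $\eta\in(0,1)$ there are $T$ and $\delta$, depending only on $\eta$, with the following property. Let $0\preceq K\preceq C\preceq M$, let $C$ be $\delta$-predictable, let $y\sim N(0,K)$, and fix $m\in\mathbb R^n$. With probability at least $1-2e^{-t_0n}$, all sets $G$ of sites satisfy*
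$$\Phi_G(y)\le\alpha_K(G)+\eta,\qquad\Phi_G(y+m)\ge\alpha_K(G)-\eta .$$

For independent data this fails, because $G$ can collect the smallest observations. This is why the MCD needs a consistency factor. In a predictable field, a set $G$ can be unrepresentative at only a few of the $L$ sampling rates.

## 4 Example

The random field simulations of Puchhammer and Filzmoser (2023) use the multivariate Matérn model with a common smoothness (Gneiting et al., 2010). Take a regular grid of $n$ sites in $[0,1]^2$, and let $C$ have spectral density
$$\sigma^2(a^2+|\xi|^2)^{-\nu-1},\qquad\xi\in\mathbb R^2 .$$
The parameters $(\sigma,a,\nu)$ are unknown and range over a compact subset of $(0,\infty)^3$. The mean of each variable is an unknown function in a fixed ball around zero of the Sobolev space $H^{\nu_{\max}+1}(\mathbb R^2)$.

**Corollary 4.** *In this model, $\Sigma$ can be estimated consistently up to a scalar factor, for every $\varepsilon<1/2$. If a nugget $\tau^2I$ with unknown $\tau\in[0,1]$ is added to $C$, the minimax bias of every scale-free $\psi$ is exactly $\omega(2\varepsilon)/2$.*

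## 5 Conclusions

For separable Gaussian fields, the classical minimax bias is a sharp upper bound over all spatial dependence structures. On a densely sampled bounded region, any bias that remains is due to measurement error.

These are statements about what is statistically possible. The estimators constructed here are not computationally efficient, and the sample sizes required by the proofs are very large. Separability is assumed within each neighborhood. It remains open whether a practical algorithm attains the same bias, and how the bound should be formulated for non-separable fields.

## Appendix: Proofs

### A.1 Two facts about total variation

First, shifting one of two centered normal densities $g,\tilde g$ cannot decrease their total variation distance. Indeed, the overlap $s\mapsto\int\min\{g(w),\tilde g(w-s)\}\,dw$ is even. It is also log-concave, being a marginal of a log-concave function (Prékopa, 1973). Hence it is largest at zero.

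Second, choose coordinates in which $\Sigma=I$ and $\tilde\Sigma=\operatorname{diag}(\lambda_i)\ne I$. The derivative of $\mathrm{TV}$ in $\lambda_i$ is a positive multiple of the covariance, under $\tilde g$, between $w_i^2$ and the indicator of
$$\{\tilde g>g\}=\Big\{w:\sum_k(1-\lambda_k^{-1})w_k^2>\sum_k\log\lambda_k\Big\}.$$
Conditioning on the other coordinates shows that this covariance has the sign of $\lambda_i-1$.

Consequently, the infimum over $t$ in the definition of $d$ is attained in $[\Lambda^{-1},\Lambda]$, and $d$ is continuous on $\mathcal K^2$. Moving $\tilde\Sigma$ along the segment towards $\Sigma$ strictly decreases a positive $d$, so $\omega$ is left-continuous. It is right-continuous by compactness, and $\omega(0)=0$.

### A.2 Proof of Lemma 1

Choose an integer $r\ge1$ with $(1-\gamma)^r\le\delta/2$. Then choose $R\ge1/\delta$ with $2r/(\gamma(R-1))\le\delta/2$, and put $t_i=R^{r(i-2L)}/2$.

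Suppose there is no $\gamma$-white set of size at least $t_0n$. For $t_0\le t\le1/(2R)$ let
$$B=\{j\in F_{Rt}\setminus F_t:\ v_{Rt}(j)\ge(1-\gamma)v_t(j)\}.$$
The determinant of $\operatorname{Corr}(Y_B\mid Y_{F_t})$ is the product over $j\in B$ of
$$\frac{\operatorname{Var}(Y_j\mid Y_{F_t},\ Y_i\text{ for }i\in B,\ i<j)}{v_t(j)}\ \ge\ \frac{v_{Rt}(j)}{v_t(j)}\ \ge\ 1-\gamma .$$
Our assumption therefore forces $|B|\le|F_t|/\gamma+t_0n$.

The variances $v_t(j)$ and $v_{Rt}(j)$ do not depend on $U_j$. Taking expectations and dividing by $(R-1)tn$ gives
$$\frac1n\sum_j\mathbb P\{v_{Rt}(j)\ge(1-\gamma)v_t(j)\}\le\frac{2}{\gamma(R-1)}.$$
Apply this to the $r$ steps from $t_{i-1}$ to $t_i$. Since every ratio is at most one, the average in (1) is at most $(1-\gamma)^r+2r/(\gamma(R-1))\le\delta$. ∎

### A.3 Proof of Lemma 2

It suffices to prove the claim with $7\eta$ in place of $\eta$. Put $M=C+\tilde C$ and $N=|B|$.

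*Removing a low-dimensional part.* Let $D$ be the diagonal matrix of conditional standard deviations of $Y_B$ given $Y_F$. Put
$$e(y)=D^{-1}(y_B-M_{BF}M_F^{-1}y_F),\qquad R=\operatorname{Cov}e(Y).$$
The eigenvalues $\lambda_i$ of $R$ sum to $N$, so
$$\sum_i(\lambda_i-1-\log\lambda_i)=-\log\det R\le2\gamma N .$$
For $\lambda\ge2$ we have $\lambda-1-\log\lambda\ge\lambda/7$. Hence the eigenvalues above $2$ sum to at most $14\gamma N$, and there are at most $7\gamma N$ of them.

Let $\Pi$ project onto the remaining eigenspaces. For every $y$, the vector $D^{-1}y_B-\Pi e(y)$ lies in a fixed subspace $V$ of dimension at most $8\gamma N$.

Acting on columns, define $W=\Pi e(X-\mu)$ and $\tilde W=\Pi e(\tilde X-\tilde\mu)$. Both are centered Gaussian, with covariance operators of norm at most $2$. Their rows have laws $N(0,a_j\Sigma)$ and $N(0,\tilde a_j\tilde\Sigma)$, where
$$a_j+\tilde a_j=(\Pi R\Pi)_{jj}\le1 .$$
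If $C=\tilde C$, then $a_j=\tilde a_j$. Call $j$ *regular* if $a_j+\tilde a_j\ge1/2$. At most $28\gamma N$ sites are not regular.

For any two realizations there is a matrix $\Theta$ with columns in $V$ such that every row $j\in B$ where they agree satisfies
$$W_j-\tilde W_j=z_j,\qquad z=D^{-1}(\tilde\mu-\mu)_B+\Theta. \tag{4}$$

*Tests for single rows.* Let $\rho=(4p/\eta)^{1/2}$. There is $A=A(p,\Lambda,\eta)$ such that, for every regular $j$ and every $s\in[-2\rho,2\rho]^p$, some $A$-Lipschitz function $\varphi_{j,s}:\mathbb R^p\to[0,1]$ satisfies
$$\mathbb E\varphi_{j,s}(W_j)-\mathbb E\varphi_{j,s}(\tilde W_j+s)\ge d-\eta. \tag{5}$$
To see this, let $d_A$ be the supremum of the left side over such functions. It is continuous in $(a_j,\tilde a_j,s,\Sigma,\tilde\Sigma)$, which ranges over a compact set. As $A\to\infty$, it increases to the total variation distance, which is at least $d$ by A.1. Dini's theorem, applied to $\min(d_A,d)$, gives (5).

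*Uniformity in $\Theta$.* Divide $[-2\rho,2\rho]^p$ into grid cells of diameter at most $\eta/A$, using $k=k(p,\Lambda,\eta)$ thresholds per coordinate. The *pattern* of $z$ records, for each $j$, the cell containing $z_j$ or the fact that there is none.

We use the standard bound that $h$ half-spaces in $\mathbb R^q$ produce at most $\sum_{i\le q}\binom hi$ membership patterns. Applied to each column of $\Theta$, it bounds the number of patterns by $(ek/(8\gamma))^{8p\gamma N}$.

For a given pattern, let $I$ be the set of regular sites that have a cell, let $\bar z_j$ be the center of that cell, and let $\varphi_j=\varphi_{j,\bar z_j}$. Recall that a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Thus each of the inequalities
$$\sum_{j\in I}\varphi_j(W_j)\ge\mathbb E\sum_{j\in I}\varphi_j(W_j)-\eta N,\qquad
\sum_{j\in I}\varphi_j(\tilde W_j+\bar z_j)\le\mathbb E\sum_{j\in I}\varphi_j(\tilde W_j+\bar z_j)+\eta N$$
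fails with probability at most $\exp(-\eta^2N/(4A^2))$. Choose $\gamma\le\eta/28$ so small that there are at most $\exp(\eta^2N/(8A^2))$ patterns.

Define the first set by the first inequality for all patterns, together with $\sum_j|W_j|^2\le4pN$. The last condition fails with probability at most $e^{-pN/4}$. Define the second set in the same way from $\tilde W$. Both sets have the required probability.

*Counting agreements.* Take one realization from each set, and the pattern given by (4). At most $2\eta N$ rows have $|W_j|>\rho$ or $|\tilde W_j|>\rho$, and at most $\eta N$ rows are not regular. Every other agreeing row belongs to $I$. The quantity
$$1-\varphi_j(W_j)+\varphi_j(\tilde W_j+\bar z_j)+\eta$$
is nonnegative on $I$, and it is at least one at the agreeing rows. By (5), its sum over $I$ is at most $(1-d+4\eta)N$. In total there are at most $(1-d+7\eta)N$ agreements. ∎

### A.4 Proof of Lemma 3

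Put $\lambda=\eta/8$, $T=1+\lambda^{-2}$ and $\kappa=t_0n$. Write $q(H)=\operatorname{tr}(M_H^{-1}K_H)$.

For $j\notin H$ we have $Q_{H\cup\{j\}}=Q_H+e_{j|H}^2$, where $e_{j|H}$ is the standardized kriging residual computed from $M$. Since $K\preceq M$, it follows that
$$0\le q(H\cup\{j\})-q(H)\le1. \tag{6}$$

We treat both inequalities together. Let $g_H(y)$ denote either $f_H(y)-q(H)$ or $q(H)-f_H(y+m)$. Suppose the corresponding inequality fails, for some $G$, with probability greater than $e^{-\kappa}$.

Condition $y$ on this event, and let $G=G(y)$ be the first violating set in a fixed order. The new law of $y$ has density at most $e^\kappa$ with respect to $N(0,K)$. Below, $\mathbb E$ refers to this law, with the labels and all auxiliary variables independent of $y$. By construction,
$$\frac1L\sum_{l=1}^L\frac{\mathbb E\,g_{G\cap B_l}(y)}{\mathbb E|B_l|}>\eta. \tag{7}$$
We show that this is impossible for small $\delta$.

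**Step 1: membership in $G$ is learned at few rates.** For a site $j$ define
$$\pi_j(t)=\mathbb P\big(j\in G\ \big|\ (U_i)_{i\ne j},\ (y_i,1\{i\in G\})_{i\in F_t\setminus\{j\}}\big).$$
This is a martingale in $t$ with values in $[0,1]$, and it does not involve $U_j$. Its increments are orthogonal, so the Cauchy–Schwarz inequality gives
$$\frac1L\sum_{l=1}^L\mathbb E\big|\pi_j(2t_{2l})-\pi_j(2t_{2l-2})\big|\le L^{-1/2}\le\sqrt\delta. \tag{8}$$

Fix $l$, and abbreviate $a=2t_{2l-2}$, $t=t_{2l-1}$, $b=2t_{2l}$ and $B=F_t\setminus F_a$. With new independent uniform variables $V_j$, let
$$G'=\{j\in B:V_j\le\pi_j(a)\}.$$
We will replace $G\cap B$ by $G'$, which depends on much less of the data.

**Step 2: each value is predicted by the others.** Let $s$ be uniform on $[b/2,b]$. Let $\hat y_j$ be the kriging predictor of $y_j$ from $F_s\setminus\{j\}$, computed from $C$, and write
$$y_j-\hat y_j=v_s(j)^{1/2}\,r_j(s).$$

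Given the labels, the variables $r_j(U_j)$ are successive standardized innovations. They are orthonormal under $N(0,C)$, so their covariance under $N(0,K)$ is at most $I$. For any $N$ of them, Jensen's inequality and the density bound give
$$\mathbb E\sum r_j(U_j)^2\le4\log\big(e^\kappa2^{N/2}\big)\le4\kappa+2N .$$

Apply this to the sites with $b/2<U_j\le b$ and average over the labels. The function $r_j(\cdot)$ does not involve $U_j$, so the left side becomes $(b/2)\sum_j\mathbb Er_j(s)^2$. As $\kappa\le nb/2$, we obtain $\sum_j\mathbb Er_j(s)^2\le6n$. By $v_s\le v_{b/2}$, condition (1) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{j\in B}\frac{|y_j-\hat y_j|}{v_t(j)^{1/2}}\le\sqrt{6\delta}\ \mathbb E|B|. \tag{9}$$
Here the event $\{j\in B\}$ factors out because it depends only on $U_j$.

**Step 3: replacing one site at a time.** For $j\in B$ let
$$H_j=\{i\in G\cap B:i<j\}\cup\{i\in G':i>j\},\qquad \Delta_j=g_{H_j\cup\{j\}}(y)-g_{H_j}(y).$$
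Telescoping gives
$$g_{G\cap B}(y)-g_{G'}(y)=\sum_{j\in B}\big(1\{j\in G\}-1\{j\in G'\}\big)\Delta_j .$$

By the definition of $f$,
$$f_{H_j\cup\{j\}}-f_{H_j}=\min\Big\{T,\ \min_{H'\subset H_j}\big(c_{H'}+e_{j|H'}^2\big)\Big\},$$
where the numbers $c_{H'}\ge0$ do not depend on the $j$th coordinate. Since $M\succeq C$ and $H'\subset F_t\setminus\{j\}$, the kriging variance in $e_{j|H'}$ is at least $v_t(j)$. The square root of this increment is therefore $v_t(j)^{-1/2}$-Lipschitz in the $j$th coordinate.

Let $\hat\Delta_j$ be $\Delta_j$ with $y_j$ replaced by $\hat y_j$ and $H_j$ kept fixed. Then
$$|\hat\Delta_j|\le T,\qquad|\Delta_j-\hat\Delta_j|\le2\sqrt T\,\frac{|y_j-\hat y_j|}{v_t(j)^{1/2}}.$$

Now condition on the labels, on $s$, on $(V_i)_{i\ne j}$, and on $(y_i,1\{i\in G\})$ for $i\in F_b\setminus\{j\}$. For $j\in B$ this determines $\hat\Delta_j$, because $F_a$ and $B\setminus\{j\}$ are contained in $F_b\setminus\{j\}$. The conditional mean of $1\{j\in G\}-1\{j\in G'\}$ is $\pi_j(b)-\pi_j(a)$. Writing $G'_l$ for $G'$, we conclude from (8) and (9) that
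$$\frac1L\sum_{l=1}^L\frac{|\mathbb E\,g_{G\cap B_l}(y)-\mathbb E\,g_{G'_l}(y)|}{\mathbb E|B_l|}\le T\sqrt\delta+2\sqrt{6T\delta}. \tag{10}$$

**Step 4: the set $G'$ is representative.** Fix the labels and the $V_j$, and put $k=|F_a|$. For each of the $2^k$ possible values of $G\cap F_a$, the rule defining $G'$ gives a set $H\subset B$ that is a function of $y_{F_a}$ alone. Let $\mathbb E_0$ denote expectation under $N(0,K)$. We claim that every such $H$ satisfies
$$\log\mathbb E_0\,e^{\lambda g_H(y)}\le k+2\lambda^2|B|. \tag{11}$$

For $w\sim N(\bar w,S)$ in $\mathbb R^N$ with $S\preceq I$, the Gaussian moment generating function gives
$$\log\mathbb Ee^{\lambda|w|^2}\le\lambda\operatorname{tr}S+2\lambda^2N+2\lambda|\bar w|^2,\qquad
\log\mathbb Ee^{-\lambda|w|^2}\le-\lambda\operatorname{tr}S+\lambda^2N. \tag{12}$$

Condition on $y_{F_a}$, and let $\bar y$ be the conditional mean of $y$. The covariance of $\bar y$ has rank at most $k$ and is dominated by $M$. Conditioning therefore lowers each trace $q(H')$ by an amount between $0$ and $k$. Moreover, $Q_H(\bar y)\le\bar y'M^{-1}\bar y$, and the right side is stochastically dominated by $\chi^2_k$.

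For $g_H=f_H(y)-q(H)$, use $f_H\le Q_H$, the first bound in (12), and $\mathbb Ee^{2\lambda\chi_k^2}\le e^k$. This gives (11).

For $g_H=q(H)-f_H(y+m)$, bound the maximum over $H'$ by a sum. By (6) and the second bound in (12), the conditional expectation of $e^{\lambda g_H}$ is at most
$$e^{\lambda k+\lambda^2|H|}\sum_{H'\subset H}e^{-\lambda(T-1)|H\setminus H'|}=e^{\lambda k+\lambda^2|H|}\big(1+e^{-1/\lambda}\big)^{|H|}.$$
Since $e^{-1/\lambda}\le\lambda^2$, this also gives (11).

Sum the exponential moments over the $2^k$ possibilities, multiply by the density bound $e^\kappa$, and apply Jensen's inequality. Averaging over the labels yields
$$\mathbb E\,g_{G'}(y)\le\frac{\kappa+2an}{\lambda}+2\lambda\,\mathbb E|B|\le\Big(\frac{10\delta}{\lambda}+2\lambda\Big)\mathbb E|B|,$$
where we used $\kappa\le an/2$, $a\le2\delta t$ and $\mathbb E|B|\ge tn/2$.

Together with (10), this bounds the left side of (7) by
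$$\eta/4+10\delta/\lambda+T\sqrt\delta+2\sqrt{6T\delta}.$$
For small $\delta=\delta(\eta)$ this is less than $\eta$, a contradiction. ∎

### A.5 Proof of Theorem 1

Part a is trivial for $d\le\eta$, so assume $d>\eta$. Put $M=C+\tilde C$.

**b.** Choose $\zeta=\zeta(p,\Lambda,\eta)\in(0,1)$ so small that $\|\Sigma-t\tilde\Sigma\|\le8\zeta/\eta$ implies $t>0$ and $\mathrm{TV}(\Sigma,t\tilde\Sigma)\le\eta$, for all matrices in $\mathcal K$. Take $T$ and $\delta$ from Lemma 3 with accuracy $\zeta$.

Let $\mathcal U$ be a $1/4$-net of the unit sphere with at most $9^p$ points. Then $\|S\|\le2\max_{u\in\mathcal U}|u'Su|$ for symmetric $S$. For $u\in\mathcal U$ put
$$y=(X-\mu)u,\qquad\tilde y=(\tilde X-\tilde\mu)u,\qquad m=(\tilde\mu-\mu)u .$$
The covariances of $y$ and $\tilde y$ are $(u'\Sigma u)C\preceq C$ and $(u'\tilde\Sigma u)\tilde C\preceq\tilde C$. Let $\mathcal T$ be the set where the conclusions of Lemma 3 hold for $y$ with shift $-m$, for all $u\in\mathcal U$. Define $\tilde{\mathcal T}$ likewise for $\tilde y$ with shift $m$.

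Suppose $x\in\mathcal T$ and $\tilde x\in\tilde{\mathcal T}$ agree on $G$. Then $\Phi_G(y)=\Phi_G(\tilde y+m)$ and $\Phi_G(\tilde y)=\Phi_G(y-m)$. With $\alpha=\alpha_C(G)$ and $\tilde\alpha=\alpha_{\tilde C}(G)$, it follows that
$$\|\alpha\Sigma-\tilde\alpha\tilde\Sigma\|\le4\zeta,\qquad\alpha+\tilde\alpha=|G|/n .$$
If $|G|>\eta n$, we may assume by symmetry that $\alpha>\eta/2$. Then $\mathrm{TV}(\Sigma,(\tilde\alpha/\alpha)\tilde\Sigma)\le\eta$. Since $\tilde\alpha=\alpha$ when $C=\tilde C$, this contradicts $d>\eta$ for either definition of $d$. Hence $|G|\le\eta n$.

The same argument works if $M$, instead of $C$ and $\tilde C$, is $\delta$-predictable. One takes $M$ as the middle matrix in Lemma 3.

**a.** Take $\gamma$ from Lemma 2, $\delta$ as above, and the rates from Lemma 1. Start with the set $D$ of all sites. As long as $|D|>\eta n$ and $M_D$ is not $\delta$-predictable, remove from $D$ a $\gamma$-white set of size at least $t_0\eta n$. The procedure stops after at most $1/(t_0\eta)$ steps.

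Intersect the sets of Lemma 2 over the removed blocks. If the final $D$ has more than $\eta n$ sites, also intersect with the sets constructed in part b for the predictable matrix $M_D$. Under either law, the total failure probability is at most
$$\frac{2}{t_0\eta}\,e^{-c_1t_0\eta n}+2\cdot9^pe^{-t_0\eta n},$$
which is below $e^{-cn}$ for suitable $c$ and $n\ge n_0$.

Two realizations from the resulting sets agree in at most $(1-d+\eta)n$ rows of the blocks, and in at most $\eta n$ rows of $D$. Replacing $\eta$ by $\eta/2$ completes the proof. ∎

### A.6 A lower bound

The following adapts the classical two-point argument for independent data. Let $I_J$ be the diagonal indicator matrix of $J$.

**Lemma 4.** *Let $C_0$ be zero or a kernel as in Theorem 3, and let $|J|/n\to\beta$. Suppose the model contains $N(0,C_0+\tau^2I_J,\Sigma)$ and $N(0,C_0+\tilde\tau^2I_J,\tilde\Sigma)$, with $\tau,\tilde\tau>0$ and*
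$$1-\beta+\beta\,\mathrm{TV}(\tau^2\Sigma,\tilde\tau^2\tilde\Sigma)<2\varepsilon .$$
*Then $b^*(\varepsilon)\ge|\psi(\Sigma)-\psi(\tilde\Sigma)|/2$.*

*Proof.* Let $Z$ consist of $p$ independent Gaussian fields with kernel $C_0$. For every $\zeta>0$, the event
$$E=\Big\{\frac1n\sum_j|Z(s_j)|\le\zeta\Big\}$$
has probability bounded away from zero in $n$. This is trivial for $C_0=0$. Otherwise, krige $Z$ from a fixed finite set that is so dense that the residual variance is uniformly small. The predictor is uniformly at most $\zeta/2$ with positive probability. The residual is independent of it, and by Markov's inequality its average norm is at most $\zeta/2$ with probability at least $1/2$.

Use $Z\Sigma^{1/2}$ and $Z\tilde\Sigma^{1/2}$ as the noise-free parts of $X$ and $\tilde X$. Given $Z$, couple the rows in $J$ maximally, independently over rows. Row $j\in J$ then differs with probability at most $\mathrm{TV}(\tau^2\Sigma,\tilde\tau^2\tilde\Sigma)+A|Z(s_j)|$, for a constant $A$.

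For small $\zeta$, with conditional probability tending to one on $E$, the matrices differ in at most $2\lfloor\varepsilon n\rfloor$ rows. Taking half of these rows from each gives a contaminated version of both. On this data set, every estimator misses one of the two targets by at least half their distance. ∎

### A.7 Proof of Theorem 2

Fix $\eta$, and choose the sets of Theorem 1a for each pair in $\mathcal N_n$. For $P_0\in\mathcal N_n$, let $\mathcal T(P_0)$ be the intersection of all the sets that belong to $P_0$. Its complement has $P_0$-probability at most $e^{-cn+o(n)}$.

Let $P_0$ be the net point of the true law $P$. Every event $E$ satisfies the standard inequality
$$P(E)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\log(1/P_0(E))}.$$
Hence $X\in\mathcal T(P_0)$ with probability tending to one, uniformly in $P$.

Call a net point *compatible* if $X^\varepsilon$ can be moved into its set by changing at most $\varepsilon n$ rows. On the event above, $P_0$ is compatible with every $X^\varepsilon$. By Theorem 1a, any two compatible points satisfy $d\le2\varepsilon+\eta$.

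**a.** Choose the net point whose set can be reached with the fewest changes. This rule does not use $\varepsilon$, and the chosen point is compatible whenever $P_0$ is. Its error is at most $2\varepsilon+\eta+o(1)$. Now let $\eta$ tend to zero sufficiently slowly.

**b.** Estimate $\psi(\Sigma)$ by the midpoint of the range of $\psi$ over the compatible points. The maximum bias is at most $\omega(2\varepsilon+\eta)/2$. Letting $\eta\to0$ gives the upper bound. Equality follows from Lemma 4 with $C_0=0$ and $\beta=1$, and from the continuity of $\omega$.

**c.** Repeat part a with the sets of Theorem 1b for the pairs with $d>\eta$. Their failure probabilities are exponentially small, since $t_0$ does not depend on $n$. If $2\varepsilon<1-\eta$, any two compatible points satisfy $d\le\eta$. Again let $\eta$ tend to zero slowly. ∎

### A.8 Proof of Theorem 3

The lower bound follows from Lemma 4 and the continuity of $\omega$. For the upper bound, let $D$ be the complement of $J$, with $n'$ sites. Steps 1 and 2 are needed only if $\beta<1$. In that case the sites of $D$ also satisfy (2).

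**Step 1: predictability on $D$.** Fix $\delta$ and any $k_0>0$. We choose constants $k_1,\dots,k_{2L}$ such that $C_D$ is $\delta$-predictable at the rates $t_i=k_i/n'$ for large $n$.

Suppose $k_{i-1}$ is chosen, and let $j$ be a uniform site of $D$. By (2), there are $k$ and $r>0$ such that, with probability at least $1-\delta/3$, the set $F_{t_{i-1}}\cup\{j\}$ has at most $k$ points, at mutual distances at least $r$. By compactness and strict positive definiteness, $v_{t_{i-1}}(j)\ge v$ on this event, for a constant $v>0$.

Partition the space into finitely many cells, say $h$, within which all increments of the field have variance at most $\delta v/3$. If the cells contain $n_1,\dots,n_h$ sites, the probability that the cell of $j$ contains no other point of $F_{t_i}$ is
$$\sum_{e=1}^h\frac{n_e}{n'}(1-t_i)^{n_e-1}\le\frac{h}{k_i}.$$
If it does contain one, then $v_{t_i}(j)\le\delta v/3$. Thus $k_i\ge\max(3h,k_{i-1})/\delta$ gives (1).

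Since $k_0$ was arbitrary, we may let $t_0n'$ tend to infinity sufficiently slowly.

**Step 2: uniformity in the parameters.** Fix $\zeta\in(0,1)$, and apply Lemma 3 on $D$ with accuracy $\zeta$ and $M=C_D+\mathbf 1\mathbf 1'$. Since $|H|-1\le\operatorname{tr}(M_H^{-1}C_H)\le|H|$, we have $\alpha_C(G)=|G|/n'+o(1)$ uniformly in $G$.

Every $\sqrt{\Phi_G}$ is $1$-Lipschitz for the seminorm
$$\|y\|_*^2=\frac1L\sum_l\frac{\mathbb E_UQ_{B_l}(y)}{\mathbb E|B_l|}.$$
We have $\|\mathbf 1\|_*\to0$, because $Q_H(\mathbf 1)\le1$. Also $\mathbb E\|Y\|_*^2\le1$ for $Y\sim N(0,C_D)$.

Write $X_D=\mu_D+Z\Sigma^{1/2}$, where $Z$ has independent columns with law $N(0,C_D)$. Apply Lemma 3, with $m=0$, to $Zw$ for $w$ in an arbitrarily fine finite net of the unit ball. The Lipschitz property extends the bounds to all $w$ and absorbs the bounded constant mean. With probability tending to one, uniformly over the model,
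$$\sup_{G\subset D,\ |u|=1}\Big|\Phi_G(X_Du)-\frac{|G|}{n'}\,u'\Sigma u\Big|\le2\zeta. \tag{13}$$

**Step 3: combining the two parts.** Fix a small $\eta$ and put $\zeta=\eta^2$. Take a grid of mesh $1/n$ for the mean vector and $\Sigma$. Since $C_J\succeq\tau^2I$, this is a subexponential net for the laws of $X_J$.

For each net point, define a set of data matrices by two requirements. If $\beta>0$, the rows in $J$ must lie in the set $\mathcal T(P_0)$ of A.7. If $\beta<1$, the rows in $D$ must satisfy (13) for the matrix of the net point, with $3\zeta$ in place of $2\zeta$. With probability tending to one, $X$ belongs to the set of the nearest net point.

Consider two net points that are compatible with $X^\varepsilon$ and have $\|\Sigma-\tilde\Sigma\|>6\eta$. By (13), elements of their sets agree in at most $\eta n'$ rows of $D$. By Theorem 1a, they differ in at least $(d-\eta)|J|$ rows of $J$. Therefore
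$$(1-\beta)(1-\eta)+\beta(d-\eta)\le2\varepsilon+o(1).$$
Use the midpoint estimator of A.7 and let $\eta\to0$. By compactness, $2b^*(\varepsilon)$ is at most the largest value of $|\psi(\Sigma)-\psi(\tilde\Sigma)|$ over pairs with $\Sigma=\tilde\Sigma$ or $1-\beta+\beta d\le2\varepsilon$. This is the stated formula. ∎

### A.9 Proof of Corollary 4

The kriging bounds below are standard in scattered data approximation (Wendland, 2005). The letter $A$ denotes constants that are uniform over the model.

The Cauchy–Schwarz inequality in the frequency domain gives, for any coefficients $c_i$ and any function $g$,
$$\Big|\sum_ic_ig(s_i)\Big|\le A\,\|g\|_{H^{\nu+1}}(c'Cc)^{1/2}. \tag{14}$$
A smooth bump of height one and radius $r\le1$ has norm at most $Ar^{-\nu}$. Hence the kriging variance at a site, given sites at distance at least $r$, is at least $r^{2\nu}/A$.

*Size of the model.* This bound gives $(C^{-1})_{jj}\le An^\nu$, so the smallest eigenvalue of $C$ is at least $n^{-1-\nu}/A$. The entries of $C$ are Lipschitz in the parameters. By (14), replacing the mean by zero costs $O(1)$ in Kullback–Leibler divergence. A parameter grid of polynomial size is therefore a valid net, with or without the nugget.

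*Predictability without the nugget.* Fix rates $t<t'$ and let $n$ be large. With $r^2=\theta/(tn)$, the probability that $F_t\setminus\{j\}$ has a site within distance $r$ of $s_j$ is at most $A\theta$. Otherwise,
$$v_t(j)\ge A^{-1}\big(\theta/(tn)\big)^\nu .$$

For the upper bound, fix an integer $k>\nu_{\max}$ and a configuration of points inside the unit square that is unisolvent for polynomials of degree less than $k$. Its interpolation weights remain bounded under small perturbations of the points. Scale the configuration into a square that contains $s_j$, lies in the domain, and has side $r'=(R/(t'n))^{1/2}$.

For large $R$, with probability at least $1-Ae^{-R/A}$, the set $F_{t'}\setminus\{j\}$ contains such a perturbed configuration. The interpolation error at $s_j$ annihilates polynomials of degree less than $k$, so its Fourier transform is at most $A\min(1,|r'\xi|^k)$ in modulus. Thus
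$$v_{t'}(j)\le A\int\min(1,|r'\xi|^{2k})\,|\xi|^{-2\nu-2}\,d\xi\le A\big(R/(t'n)\big)^\nu .$$

Choose $\theta$ small, then $R$ large, and then $t'/t$ large. This gives (1) for geometric rates that do not depend on $n$, and Theorem 2c proves the first claim.

With the nugget, the upper bound is Theorem 2b. The lower bound is Lemma 4 with $\beta=1$, since the ratio $\tilde\tau/\tau$ can be chosen freely. ∎
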